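# Quenched resolvent covariance of dilute Wigner matrices of finite connectivity: Dyson's law on the absolutely continuous spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\times n$ dilute Wigner matrices with zero diagonal, bounded symmetric weights and a fixed mean number $p$ of non-zero entries per row. We freeze the moduli of the entries and study the fluctuations of the trace of the resolvent produced by their signs. The covariance of these fluctuations has a finite limit, given by a series over cycles. For every $p$ and almost every energy in the absolutely continuous spectrum of the limiting tree, this limit has the singularity of the Gaussian Orthogonal Ensemble (GOE), with the same constant. At these energies, on the scales $(\log n)^{-1/15}\ll\eta\ll1$, the fluctuations converge to the Gaussian process of the GOE. For large $p$ this covers almost every point of a given compact subset of the semicircle bulk. On a given compact set of non-zero energies, the singularity is absent almost everywhere when $p$ is below a threshold that exceeds the percolation threshold.

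## 1 Introduction

The covariance of the traces of two resolvents is one of the simplest quantities that display the universality of random matrix spectra. For Wigner matrices its leading term was computed by Khorunzhy, Khoruzhenko and Pastur [13]. Ayadi and Khorunzhiy [3] extended the computation to the real symmetric dilute matrices
$$H_{n,p}(x,y)=p^{-1/2}a(x,y)\,d(x,y).\tag{1.1}$$
Here the $a(x,y)$ are centered with variance $v^2$, the $d(x,y)$ are Bernoulli variables of mean $p/n$, and all are independent up to symmetry. Let $G(z)=(H_{n,p}-z)^{-1}$. For $p$ of order $n^\alpha$ with $\alpha>3/5$, for $|\mathrm{Im}\,z_j|\ge 2v+1$, and under moment conditions, they obtained
$$\mathrm{Cov}\{\mathrm{Tr}\,G(z_1),\mathrm{Tr}\,G(z_2)\}=2v^2S(z_1,z_2)+\Big(\frac{2n}{p}\mathbf Ea^4-6v^4\Big)T(z_1,z_2)+o(1).\tag{1.2}$$
The functions $S$ and $T$ are explicit. When $z_1$ and $z_2$ approach a point of $(-2v,2v)$ from opposite half-planes, $T$ stays bounded, while
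$$2v^2S(z_1,z_2)\sim-\frac{2}{(z_1-z_2)^2}.\tag{1.3}$$
This is the resolvent form of Dyson's correlation $-1/(\pi^2s^2)$. It is the evidence given in [3] that moderate dilution preserves the universality class.

We ask what remains of (1.3) when $p$ is fixed. The semicircle law then fails, and the covariance is of order $n$ [22], so a term of order one must first be separated from the rest. We do this by freezing the moduli of the entries. Assume that the law of $a$ is symmetric, let $\mathbf E_\sigma$ be the average over the signs of the entries, and put
$$X_n(z)=\mathrm{Tr}\,G(z)-\mathbf E_\sigma\mathrm{Tr}\,G(z),\qquad Q_{n,p}(z_1,z_2)=\mathbf E\{X_n(z_1)X_n(z_2)\}.\tag{1.4}$$
We call $Q_{n,p}$ the quenched covariance. The full covariance is the sum of $Q_{n,p}$ and the covariance of $\mathbf E_\sigma\mathrm{Tr}\,G$. When $a=\pm v$, we are simply conditioning on the dilution.

For bounded weights and zero diagonal, we prove that $Q_{n,p}$ converges. The limit satisfies (1.3) at almost every energy in the absolutely continuous spectrum of the limiting Galton–Watson tree, whatever the value of $p$. No small parameter and no bound on inverse moments of the Green function are assumed. We also prove a central limit theorem on logarithmic scales, and we show that a giant component alone does not produce the singularity.

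Mirlin and Fyodorov [17] predicted, by supersymmetry, that Dyson's correlations hold above a finite critical connectivity. Mesoscopic Gaussian fluctuations are known for Wigner matrices [7, 12]. For $p\ge n^\varepsilon$, He [10] found a transition between these fluctuations and those due to the dilution.

At bounded degree, the closest result known to us is the theorem of Lee [15] for random regular graphs on scales $(\log n)^{-1}\ll\eta\ll1$, which builds on [8]. Rudnick [21] and Naud [18] obtained the GOE variance for random surfaces in a similar order of limits. In these works the universal cover is deterministic and the contribution of a cycle is explicit. In our case the cover is a random tree with leaves and unbounded degrees, and the contribution of a cycle depends on all the trees attached to it.

Microscopic universality has recently been proved for Erdős–Rényi graphs of diverging degree after averaging in energy [25], for regular graphs of fixed degree [11], and for weak disorder on the latter [19]. These results concern a different scale and do not cover (1.1) with fixed $p$. We make no claim about the microscopic scale.

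Section 2 states the results. Section 3 treats the limit $n\to\infty$. In Section 4 we study the limiting covariance near the real axis, using auxiliary statements proved in Section 5. Section 6 discusses the scaling limit and the cases of large and small $p$.

## 2 Main results and the scheme of the proofs

### 2.1 The ensemble and its limiting tree

Throughout, $p>0$ is fixed and $H_{n,p}(x,x)=0$. The $a(x,y)$, $x<y$, are independent copies of a symmetric random variable $a$ with
$$0<|a|\le a_*,\qquad \mathbf Ea^2=v^2.\tag{2.1}$$
We put $h=|a|/\sqrt p$ and $b=a_*/\sqrt p$. The open upper half-plane is $\mathbb C_+$, and $C,c$ denote positive constants.

Let $\mathcal T$ be the Galton–Watson tree with root $o$ and Poisson($p$) offspring, whose edges carry independent copies of $h$. Its weighted adjacency operator is almost surely essentially self-adjoint [6, Proposition 2.2]. Let $\mathcal G(z)$ be its resolvent, and put $\Gamma(z)=\mathcal G(o,o;z)$ and $u(z)=-1/\Gamma(z)$. For $z\in\mathbb C_+$,
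$$u(z)=z-\sum_j \frac{h_j^2}{u_j(z)},\qquad \mathrm{Im}\,u(z)\ge\mathrm{Im}\,z,\tag{2.2}$$
where $j$ runs over the children of $o$. By the absolutely continuous spectrum we mean the set
$$\Sigma_p=\{\lambda\in\mathbb R:\ \mathbf P\{\mathrm{Im}\,\Gamma(\lambda+i0)>0\}>0\}.$$

Now let $u_1,h_1,\dots,u_\ell,h_\ell$ be independent copies of $u$ and $h$, and put $\phi_j(\xi)=u_j(z)-h_j^2/\xi$. For $\ell\ge2$, the map $\phi_1\circ\dots\circ\phi_\ell$ sends $\mathbb C_+$ into a compact subset of itself. Hence the equations $\xi_j=\phi_j(\xi_{j+1})$, $\xi_{\ell+1}=\xi_1$, have a unique solution in $\mathbb C_+$. We set
$$\theta_\ell(z)=\prod_{j=1}^\ell\frac{h_j}{\xi_j},\qquad \Delta_\ell(z)=\frac{d}{dz}\log\frac{1+\theta_\ell}{1-\theta_\ell}=\frac{2\theta_\ell'}{1-\theta_\ell^2},\tag{2.3}$$
and $\Delta_\ell(\bar z)=\overline{\Delta_\ell(z)}$. The function $\theta_\ell$ is holomorphic. Its square is the derivative of the composed map at the fixed point, so $0<|\theta_\ell|<1$.

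**Theorem 2.1.** *For non-real $z_1,z_2$ the series*
$$Q_p(z_1,z_2)=\sum_{\ell\ge3}\frac{p^\ell}{2\ell}\,\mathbf E\{\Delta_\ell(z_1)\Delta_\ell(z_2)\}\tag{2.4}$$
*converges absolutely. If $(\log n)^{-1/15}\le\eta\le1$ and $|\mathrm{Im}\,z_j|\ge\eta$, then*
$$|Q_{n,p}(z_1,z_2)-Q_p(z_1,z_2)|\le C\eta^{-8}(\log n)^{-2/5}.$$

The next statement is the main result.

**Theorem 2.2.** *For Lebesgue-almost every $\lambda\in\Sigma_p$ the following holds. If $z_j=\lambda+\eta\zeta_j$ with $\zeta_1,\zeta_2\in\mathbb C_+$, then*
$$\lim_{\eta\downarrow0}\eta^2Q_p(z_1,\bar z_2)=-\frac{2}{(\zeta_1-\bar\zeta_2)^2},\qquad \lim_{\eta\downarrow0}\eta^2Q_p(z_1,z_2)=0.\tag{2.5}$$
*Suppose further that*
$$\eta_n\to0,\qquad \eta_n(\log n)^{1/15}\to\infty.\tag{2.6}$$
*Then the finite-dimensional distributions and the covariances of $\eta_nX_n(\lambda+\eta_n\zeta)$, $\zeta\in\mathbb C_+$, converge to those of the centered complex Gaussian process $Z$ with $\mathbf EZ(\zeta_1)\overline{Z(\zeta_2)}=-2(\zeta_1-\bar\zeta_2)^{-2}$ and $\mathbf EZ(\zeta_1)Z(\zeta_2)=0$.*

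The process $Z$ is the one found for the GOE and for Wigner matrices [7, 12]. Both the presence and the absence of the singularity occur for $p>1$.

**Theorem 2.3.** *(a) For every compact $I\subset(-2v,2v)$ there is $p_2<\infty$ such that, for $p\ge p_2$, almost every $\lambda\in I$ belongs to $\Sigma_p$. Theorem 2.2 then applies almost everywhere in $I$.*

*(b) For every compact $I\subset\mathbb R\setminus\{0\}$ there is $p_1>1$ such that, for $p\le p_1$ and almost every $\lambda\in I$,*
$$\lim_{\eta\downarrow0}\eta^2Q_p(\lambda+i\eta,\lambda-i\eta)=0.$$

The thresholds depend on $I$ and on the law of $a$. For $a=\pm v$, the existence of absolutely continuous spectrum at large $p$ is due to Arras and Bordenave [2].

Let us compare (2.4) with (1.2). Let $w$ be the Stieltjes transform of the semicircle law. As $p\to\infty$ we have $\xi_j\to-1/w(z)$, and the $\ell$-th term of (2.4) tends to $\frac2\ell\partial_{z_1}\partial_{z_2}(v^2w(z_1)w(z_2))^\ell$. The sum of these expressions over $\ell\ge1$ is $2v^2S$. Thus $Q_p$ is the analogue of $2v^2S$ at finite $p$, apart from the terms $\ell=1,2$, which are bounded in the bulk.

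### 2.2 Basic tools

#### 2.2.1 Mecke's formula

The children of the root form a Poisson process. By Mecke's formula, the expectation of a sum over the vertices of generation $k$ equals $p^k$ times an expectation over a path of length $k$, with an independent copy of $\mathcal T$ rooted at each of its $k+1$ vertices. In particular, for independent copies, the law of $u_1-h^2/u_2$ is absolutely continuous with respect to that of $u$.

#### 2.2.2 Regular energies

We call $\lambda\ne0$ *regular* if

- $\mathbf E\Gamma$ has a finite non-tangential limit at $\lambda$;
- almost surely, $u$, $1/u$, and all the functions $\theta_\ell$ and $\log\frac{1+\theta_\ell}{1-\theta_\ell}$ have finite non-tangential limits at $\lambda$.

Each of these functions takes values in a half-plane. By the theorems of Fatou and Fubini, almost every $\lambda$ is regular. At a regular point (2.2) holds for the boundary values, and Cauchy's formula gives
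$$\eta\Delta_\ell(\lambda+\eta\zeta)\to0\quad\text{almost surely as }\eta\downarrow0.\tag{2.7}$$
Harnack's inequality for the positive harmonic function $-\log|\theta_\ell|$ gives $|\theta_\ell'/\theta_\ell|\le-\log|\theta_\ell|/\mathrm{Im}\,z$. Therefore
$$|\Delta_\ell(z)|\le C|\theta_\ell(z)|^{3/4}/\mathrm{Im}\,z.\tag{2.8}$$

#### 2.2.3 The scheme of the proofs

We expand $\mathrm{Tr}\,G$ in products of signs and show that only single cycles survive. This gives Theorem 2.1.

By (2.7), no fixed length $\ell$ contributes to (2.5). The singularity comes from the relation $p^\ell\,\mathbf E\,\theta_\ell(z_1)\overline{\theta_\ell(z_2)}\approx\Lambda^\ell$, where $1-\Lambda$ is asymptotically proportional to $z_1-\bar z_2$. This relation plays the part of the Hannay–Ozorio de Almeida sum rule [9] in Berry's diagonal approximation [5].

The number $\Lambda$ is the leading eigenvalue of a transfer operator with a Bessel kernel, of the kind used in [14, 17]. There are two main points. First, absolute continuity alone makes this operator quasi-compact on the real axis. Second, $-\log\Lambda$ extends to a superharmonic function, which yields its first-order behaviour without any smoothness of $\Gamma$ in the energy.

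## 3 Proof of Theorem 2.1

### 3.1 Expansion in the signs

Let $F=\mathrm{Tr}\,G(z)$ with $\mathrm{Im}\,z\ge\eta$ and $\eta\le1$. For fixed moduli, write $F=\sum_{\mathcal E}\hat F(\mathcal E)\sigma_{\mathcal E}$. Here $\mathcal E$ runs over the sets of edges of the graph of $H=H_{n,p}$, and $\sigma_{\mathcal E}$ is the product of their signs.

Conjugation by a diagonal sign matrix leaves $F$ unchanged. Hence $\hat F(\mathcal E)=0$ unless all degrees in $\mathcal E$ are even. A superscript $e$ will indicate that the sign of the edge $e$ is reversed. For $e\in\mathcal E$,
$$\hat F(\mathcal E)=\tfrac12\mathbf E_\sigma\{\sigma_{\mathcal E}(F-F^e)\},\qquad |\hat F(\mathcal E)|\le C/\eta,\tag{3.1}$$
where the bound follows from interlacing.

**Lemma 3.1.** *For $n\ge2p$ we have $\mathbf E\sum_{\mathcal E}|\mathcal E|\,|\hat F(\mathcal E)|^2\le C\eta^{-8}$.*

*Proof.* The left-hand side equals $\frac14\mathbf E\sum_e|F-F^e|^2$. Let $e=\{x,y\}$ and $\tau=H(x,y)$. Let $H^0$ be the matrix with this edge removed, and $G^0$ its resolvent. The ratios of $\det(H-z)$ and $\det(H^e-z)$ to $\det(H^0-z)$ are
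$$\chi_\pm=(1\pm\tau G^0(x,y))^2-\tau^2G^0(x,x)G^0(y,y).$$
Since $\chi_+-\chi_-=4\tau G^0(x,y)$,
$$F-F^e=-\frac{4\tau}{\chi_+}\Big((G^0)^2(x,y)-G^0(x,y)\frac{\chi_-'}{\chi_-}\Big).$$
Exchanging the roles of $H$ and $H^0$ gives $|1/\chi_+|\le C\eta^{-2}$. Interlacing gives $|\chi_-'/\chi_-|\le C/\eta$.

The matrix $G^0$ is independent of $d(x,y)$. It has the law of $G$ conditioned on $d(x,y)=0$, an event of probability at least $1/2$. The sum to be estimated is therefore at most
$$C\eta^{-4}\,\frac pn\,\mathbf E\sum_{x,y}\big(|G^2(x,y)|^2+\eta^{-2}|G(x,y)|^2\big)\le C\eta^{-8}.\qquad\blacksquare$$

### 3.2 Contribution of one cycle

Put
$$M=M_1\cdots M_\ell,\qquad M_j=\frac1{h_j}\begin{pmatrix}u_j&-h_j^2\\1&0\end{pmatrix}.\tag{3.2}$$
Then $\det M=1$ and $M(\xi_1,1)^T=\theta_\ell^{-1}(\xi_1,1)^T$. Thus $\mathrm{Tr}\,M=\theta_\ell+\theta_\ell^{-1}$.

Consider a graph consisting of a cycle $\gamma$ of length $\ell$ with finite trees attached, and define $u_j$, $\theta_\ell$, $\Delta_\ell$ from these trees. The Schur complement onto $\gamma$ is a periodic Jacobi matrix with diagonal entries $-u_j$. Its determinant is $(-1)^\ell h_1\cdots h_\ell(\mathrm{Tr}\,M-2\sigma_\gamma)$. Taking logarithmic derivatives gives, for this graph,
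$$\tfrac12(F-F^e)=\sigma_\gamma\Delta_\ell(z),\qquad e\in\gamma.\tag{3.3}$$

In the rest of this section $\eta\ge(\log n)^{-1/15}$, and
$$\ell_n=(\log n)^{2/5},\qquad R=\lfloor\log n/\log\log n\rfloor,\qquad \epsilon_n=\exp(-(\log n)^{0.42}).$$

**Lemma 3.2.** *Let $\gamma$ be a cycle in a finite graph with weights bounded by $b$. Suppose that its $(R+1)$-neighbourhood contains no other cycle and no vertex of degree above $\log n$. For $e\in\gamma$, replacing the graph by the $R$-neighbourhood $B$ of $\gamma$ changes $F-F^e$ by $O(\epsilon_n)$.*

*Proof.* We have $F-F^e=-2\tau[(G^eG)(x,y)+(G^eG)(y,x)]$. It therefore suffices to compare the columns $G\delta_x$ and $G_B\delta_x$ for $x\in\gamma$, uniformly in the signs.

The graph $B$ is a tree plus one edge. Hence the matrix of moduli of $H_B$ has norm at most $3b\sqrt{\log n}$. Conjugation by $\exp(c\eta\,\mathrm{dist}(\cdot,\gamma)/\sqrt{\log n})$ then changes $H_B$ by at most $\eta/2$ in norm. So the restriction of $G_B\delta_x$ to the sphere of radius $R$ has norm at most $2\eta^{-1}\exp(-c\eta R/\sqrt{\log n})$.

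Only this restriction enters $G\delta_x-G_B\delta_x=-G(H-H_B)G_B\delta_x$, and $H-H_B$ has norm at most $b\log n$ on it. Since $1/2-1/15>0.42$, the lemma follows. $\blacksquare$

Fix $k$. Let $\mathcal E$ be a union of vertex-disjoint cycles with at most $k\ell_n$ edges, and condition on the presence of these edges. Explore the graph breadth first from $\mathcal E$ to depth $R+2$.

The mean number of vertices met is $n^{o(1)}$, so fewer than $n^{1/5}$ are met with probability $1-O(n^{-1/6})$. Up to that number of vertices, the probability of an additional edge among them is $O(n^{-3/5})$. The same bound holds for the probability of a degree above $\log n$, and for the cost of replacing binomial offspring by Poisson offspring.

Outside an event of probability $O(n^{-1/6})$, the explored graph thus coincides with $\mathcal E$ decorated by independent copies of $\mathcal T$. Apply Lemma 3.2 to $H$, and also to the decorated cycles truncated at a depth tending to infinity. By (3.1) and (3.3), outside this event,
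$$\hat F(\gamma)=\Delta_{|\gamma|}(z)+O(\epsilon_n)\ \text{ for each component }\gamma,\qquad \hat F(\mathcal E)=O(\epsilon_n)\ \text{ if }\mathcal E\text{ is disconnected}.\tag{3.4}$$
The functions $\Delta$ belonging to different components are independent.

### 3.3 Summation over cycles

There are at most $\ell_n^{C\ell_n}$ types of graphs with at most $k\ell_n$ edges and no isolated vertices. A type with $j$ edges and $j'$ vertices has on average at most $p^jn^{j'-j}$ copies. If all its degrees are at least two and it is not a union of disjoint cycles, then $j>j'$. Moreover, $\ell_n^{C\ell_n}(\epsilon_n+n^{-1/6})$ is smaller than any power of $1/\log n$.

We use these facts, with (3.1) and (3.4), for $|\mathcal E|\le\ell_n$, and Lemma 3.1 for $|\mathcal E|>\ell_n$. This gives the orthogonal decomposition
$$X_n(z)=\sum_{|\gamma|\le\ell_n}\sigma_\gamma\hat F(\gamma)+Y_n(z),\qquad \mathbf E|Y_n(z)|^2\le C\eta^{-8}/\ell_n.\tag{3.5}$$
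The mean number of $\ell$-cycles is $\frac{p^\ell}{2\ell}(1+O(\ell^2/n))$. By (3.4), the covariance of the sum in (3.5) equals the part $\ell\le\ell_n$ of (2.4), up to a negligible error.

In the same way, Lemma 3.1 with $z$ fixed and $n\to\infty$ gives $\sum_\ell p^\ell\mathbf E|\Delta_\ell(z)|^2\le C\eta^{-8}$. Hence (2.4) converges absolutely, and its part $\ell>\ell_n$ is $O(\eta^{-8}/\ell_n)$. Theorem 2.1 is proved. $\blacksquare$

**Lemma 3.3.** *Suppose that (2.5) holds at $\lambda$ and that, for every $\zeta\in\mathbb C_+$,*
$$\lim_{\eta\downarrow0}\sum_\ell\frac{p^\ell}{2\ell}\mathbf E|\eta\Delta_\ell(\lambda+\eta\zeta)|^4=0.\tag{3.6}$$
*Then the second assertion of Theorem 2.2 holds at $\lambda$.*

*Proof.* Under (2.6) we have $\eta_n^{-6}/\ell_n\to0$. Thus the covariances converge, and $\eta_nY_n\to0$ in $L^2$.

Fix finitely many $t_j\in\mathbb C$ and points $z_j=\lambda+\eta_n\zeta_j$. Put $y_\gamma=\eta_n\mathrm{Re}\sum_jt_j\hat F(\gamma;z_j)$, and define $y_\ell$ likewise from $\Delta_\ell$. These variables are uniformly bounded.

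Expand the $k$-th moment of $\sum_{|\gamma|\le\ell_n}\sigma_\gamma y_\gamma$. By the count above, tuples in which two distinct cycles meet contribute $o(1)$. In the remaining tuples, each cycle must occur an even number of times. By (3.4), the moment equals
$$\sum_{\mathcal P}\prod_{B\in\mathcal P}s_{|B|}+o(1),\qquad s_j=\sum_{3\le \ell\le\ell_n}\frac{p^\ell}{2\ell}\mathbf Ey_\ell^j,$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$ into blocks of even size. By (2.5), $s_2$ tends to the variance of $\mathrm{Re}\sum_jt_jZ(\zeta_j)$. By (3.6), $s_j\to0$ for $j\ge4$. The limiting moments are therefore Gaussian. $\blacksquare$

## 4 Quenched covariance near the real axis

In Sections 4 and 5 we fix a regular $\lambda\in\Sigma_p$ and a closed disc $\mathcal D\subset\mathbb C_+$ with $i$ in its interior. We take $z_j=\lambda+\eta\zeta_j$ with $\zeta_j\in\mathcal D$ and $\eta$ small. Limits refer to $\eta\downarrow0$ and are uniform in $\zeta_j$. The constants $C$ and $r<1$ may change from line to line, but do not depend on $\eta$ or $\zeta_j$.

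### 4.1 The transfer operator

Let $e_\xi(t)=e^{i\xi t}$, $t>0$. For $\mathrm{Im}\,u\ge0$, let $D_u$ be multiplication by $e_u$ on $L^2(\mathbb R_+)$. Let $J_h$ be the Hankel transform with kernel $h\,\mathrm J_0(2h\sqrt{st})$, where $\mathrm J_0$ is the Bessel function. It is a real symmetric unitary operator, and $J_he_\xi=(ih/\xi)e_{-h^2/\xi}$. The contraction $A=-iD_uJ_h$ therefore satisfies
$$Ae_\xi=\frac h\xi\,e_{u-h^2/\xi},\qquad\xi\in\mathbb C_+.\tag{4.1}$$

Call a product $A_1\cdots A_\ell$ *strict* if $\phi_1\circ\dots\circ\phi_\ell$ maps $\overline{\mathbb C}_+\cup\{\infty\}$ into $\mathbb C_+$. This is an open condition on the parameters. It holds as soon as some block of consecutive factors is strict.

**Lemma 4.1.** *A strict product has singular values $\rho^{2j+1}$, $j\ge0$, where $\rho<1$ depends continuously on the parameters. It has $\theta_\ell$ as an eigenvalue, and its trace is $\theta_\ell/(1-\theta_\ell^2)$.*

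We prove this in Section 5. Write $A(z)=-iD_{u(z)}J_h$, with $u$ and $h$ independent. On $L^2(\mathbb R_+^2)$ define
$$L=p\,\mathbf E\{A(z_1)\otimes\overline{A(z_2)}\},\qquad \tilde L=p\,\mathbf E\{A(z_1)\otimes A(z_2)\}.$$
A subscript $0$ will indicate $z_1=z_2=\lambda$. By dominated convergence, $L\to L_0$ and $L^*\to L_0^*$ strongly, and likewise for $\tilde L$.

Let $\nu$ be the law of $u(\lambda)$, and put $q=\nu(\mathbb R)$. Since $\lambda\in\Sigma_p$, we have $q<1$. By (2.2), $u(\lambda)$ is real exactly when all the $u_j(\lambda)$ are real. Hence $q=e^{-p(1-q)}$, and
$$pq=\frac{q\log(1/q)}{1-q}<1.\tag{4.2}$$

At $z=\lambda$, a product is almost surely strict if two of its variables $u_j,u_k$, $j<k$, are non-real. Indeed, $\phi_k$ maps $\overline{\mathbb C}_+\cup\{\infty\}$ into $\mathbb C_+\cup\{\infty\}$. The successive images of $\infty$ under $\phi_{k-1},\dots,\phi_j$ have laws absolutely continuous with respect to $\nu$, so they are finite and non-zero. The last of them has imaginary part at least $\mathrm{Im}\,u_j>0$.

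Thus a block of $m$ factors fails to be strict with probability at most $q^m+mq^{m-1}$. By (4.2) we can fix $m$ and $\rho_0<1$ such that, with probability greater than $1-p^{-m}/8$, the block is strict at $\lambda$ with norm below $\rho_0$. Call a block *good* if it has this property at each of $\lambda,z_1,z_2$. For small $\eta$, a block is bad with probability at most $p^{-m}/8$.

Splitting the expectation into its good and bad parts gives
$$L^m=K+N,\qquad \|K\|_1\le C,\qquad\|N\|\le\tfrac18,\qquad\|K-K_0\|\to0,\tag{4.3}$$
where $\|\cdot\|_1$ is the trace norm. To see the last relation, take a block that is strict at $\lambda$. As $z\to\lambda$ it converges strongly, and its Hilbert–Schmidt norm converges by Lemma 4.1. It therefore converges in norm, and dominated convergence applies. The same decomposition holds for $\tilde L$.

Put $\varpi(d\xi)=\mathrm{Im}\,\xi\,\nu(d\xi)$ on $\mathbb C_+$, and $W_0=2\int e_\xi\otimes\bar e_\xi\,\varpi(d\xi)$.

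**Lemma 4.2.** *There are a rank-one projection $\Pi$ and a number $\Lambda$, holomorphic in $(z_1,\bar z_2)$, such that $L\Pi=\Pi L=\Lambda\Pi$ and*
$$\|L^k-\Lambda^k\Pi\|\le Cr^k,\qquad\|\tilde L^k\|\le Cr^k.$$
*Moreover $\Lambda\to1$, and $\Pi$ converges in norm to a projection $\Pi_0$ onto the span of $W_0$.*

This lemma is also proved in Section 5.

### 4.2 The leading eigenvalue

**Lemma 4.3.** *We have $|\Lambda|<1$. There is $\kappa\in(0,\infty)$ such that, locally uniformly inside $\mathcal D\times\mathcal D$,*
$$(1-\Lambda)/\eta\to-i\kappa(\zeta_1-\bar\zeta_2).$$

We need the following version of the Julia–Carathéodory theorem. It is classical in substance, and a proof is given in Section 5.

**Lemma 4.4.** *Let $U\ge0$ be superharmonic on $\mathbb C_+$ and not identically zero. If $\liminf_{\eta\downarrow0}U(\lambda+i\eta)/\eta<\infty$, then $U(\lambda+\eta\zeta)/\eta\to2\kappa\,\mathrm{Im}\,\zeta$ in $L^1(\mathcal D)$ for some $\kappa\in(0,\infty)$.*

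*Proof of Lemma 4.3.* **Step 1: an approximate eigenvector.** Put $\omega=-i(z_1-\bar z_2)$ and
$$V=\mathbf E\{e_{u(z_1)}\otimes\bar e_{u(z_2)}\},\qquad W=\mathbf E\{-i(u(z_1)-\overline{u(z_2)})\,e_{u(z_1)}\otimes\bar e_{u(z_2)}\}.$$
The ratio $\psi_j(x)=\mathcal G(o,x;z_j)/\Gamma(z_j)$ is the product of the factors $h/u$ along the path from $o$ to $x$. By (4.1) and Mecke's formula,
$$L^kV=\mathbf E\Big\{\sum_{|x|=k}\psi_1(x)\overline{\psi_2(x)}\;e_{u(z_1)}\otimes\bar e_{u(z_2)}\Big\}.\tag{4.4}$$
The resolvent identity gives $\omega\sum_x\psi_1(x)\overline{\psi_2(x)}=-i(u(z_1)-\overline{u(z_2)})$. In particular $\|\psi_j\|^2\|e_{u(z_j)}\|^2=1/(2\,\mathrm{Im}\,z_j)$. Hence the integrand of $W$ has norm at most $C$, and
$$W=\omega\sum_{k\ge0}L^kV,\tag{4.5}$$
with absolute convergence.

Where $\mathrm{Im}\,u(\lambda)>0$, the integrand of $W$ converges in norm. Elsewhere it tends to zero uniformly on $\mathbb R_+^2$, and so weakly. Thus $W\to W_0$ weakly and $\Pi W\to W_0\ne0$ in norm. By (4.5), $\Lambda^k\Pi W=\Pi L^kW\to0$ as $k\to\infty$. Hence $|\Lambda|<1$.

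**Step 2: the bound $|1-\Lambda|\le C\eta$.** Let $\mathcal J=p\,\mathbf E\{J_h\otimes J_h\}$ and $[f,g]=\iint f\,\mathcal Jg$. Since $Lg$ is the pointwise product $V\cdot\mathcal Jg$, the operator $L$ is symmetric for this bilinear form. Integrating (4.4) gives
$$[V,L^kV]=\beta_{k+1},\qquad\text{where}\quad \beta_k=\mathbf E\sum_{|x|=k}\mathcal G(o,x;z_1)\overline{\mathcal G(o,x;z_2)}.$$
We have $\sum_x|\mathcal G(o,x;z)|^2=\mathrm{Im}\,\Gamma(z)/\mathrm{Im}\,z$. As $\lambda$ is regular, it follows that $\sum_k|\beta_k|\le C/\eta$.

Put $c_k=[W,L^kW]$. By (4.5),
$$|c_k-c_{k+1}|=\Big|\omega^2\sum_{j>k}\beta_j\Big|\le C\eta.\tag{4.6}$$
On the other hand $c_k=\Lambda^k[W,\Pi W]+O(r^k)$, and
$$[W,\Pi W]\to[W_0,W_0]=4p\iint\mathbf E\frac{h^2}{|\xi\xi'-h^2|^2}\,\varpi(d\xi)\varpi(d\xi')>0.$$
So $|c_{k_0}|$ is bounded below for a fixed large $k_0$ and all small $\eta$. By (4.6) the same holds for $k=\lceil\eta^{-1/2}\rceil$. Since $c_k-c_{k+1}=(1-\Lambda)c_k+O(r^k)$, we get $|1-\Lambda|\le C\eta$.

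**Step 3: identification of the limit.** Take $z_1=z_2=z$. For all $z\in\mathbb C_+$, the number $\beta_k(z)$ is the squared norm of a holomorphic function with values in a Hilbert space, and $\beta_k(z)\le(\mathrm{Im}\,z)^{-2}$. Hence $\log\beta_k$ is subharmonic. The upper semicontinuous regularization of $\limsup_kk^{-1}\log\beta_k$ is then subharmonic [20, Theorem 3.4.3] and non-positive. Denote it by $-U$.

For $z\in\lambda+\eta\mathcal D$, we have $\beta_{k+1}=\Lambda^k[V,\Pi V]+O(\eta^{-2}r^k)$. Since $\omega V=(1-L)W$,
$$\omega^2[V,\Pi V]=(1-\Lambda)^2[W,\Pi W]\ne0.$$
Thus $\beta_{k+1}/\beta_k\to\Lambda$. It follows that $\Lambda\in(0,1)$ and that $U=-\log\Lambda$ in the interior of $\lambda+\eta\mathcal D$. By Step 2, Lemma 4.4 applies to $U$.

By Step 2 again, the functions $(1-\Lambda)/\eta$ of $(\zeta_1,\bar\zeta_2)$ form a normal family. Each limit point equals $2\kappa\,\mathrm{Im}\,\zeta$ when $\zeta_1=\zeta_2=\zeta$. These values determine a function holomorphic in $(\zeta_1,\bar\zeta_2)$, so the limit is $-i\kappa(\zeta_1-\bar\zeta_2)$. $\blacksquare$

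### 4.3 Leading term of the covariance

**Lemma 4.5.** *Uniformly in $\ell\ge3$ and in small $\eta$,*
$$p^\ell\mathbf E\,\theta_\ell(z_1)\overline{\theta_\ell(z_2)}=\Lambda^\ell+O(r^\ell),\qquad p^\ell\mathbf E\,\theta_\ell(z_1)\theta_\ell(z_2)=O(r^\ell),\qquad p^\ell\mathbf E|\theta_\ell(z_1)|^3=O(r^\ell).$$

*Proof.* Let $k=\lfloor\ell/m\rfloor$, and let $k_g$ be the number of good blocks among the first $k$ disjoint blocks of $A_1\cdots A_\ell$. The part of $L^\ell$ coming from the event $k_g\ge1$ is
$$L^\ell-N^kL^{\ell-mk}=\sum_{j<k}N^jKL^{\ell-m(j+1)}.$$
After multiplication by $1-\Pi$, the right-hand side has trace norm $O(r^\ell)$, by (4.3) and Lemma 4.2. After multiplication by $\Pi$, the left-hand side has trace $\Lambda^\ell+O(8^{-k})$. Put $\tau_\ell=\theta_\ell/(1-\theta_\ell^2)$. Lemma 4.1 now gives
$$p^\ell\mathbf E\{\tau_\ell(z_1)\overline{\tau_\ell(z_2)};\,k_g\ge1\}=\Lambda^\ell+O(r^\ell).\tag{4.7}$$

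For a small fixed $\varepsilon>0$,
$$p^{mk}\,\mathbf P\{k_g\le\varepsilon k\}\le p^{mk}2^k(p^{-m}/8)^{(1-\varepsilon)k}\le2^{-k}.\tag{4.8}$$
Since $\theta_\ell$ is an eigenvalue of the product, $|\theta_\ell|\le\rho_0^{k_g}$. Also $|\theta_\ell|\le2|\tau_\ell|$. Hence $|\theta_\ell|^3\le4\rho_0^{\varepsilon k}|\tau_\ell|^2$ when $k_g>\varepsilon k$. The third estimate follows from (4.8), from (4.7) with $z_1=z_2$, and from $|\Lambda|<1$.

When $k_g\ge1$ we have $|\tau_\ell-\theta_\ell|\le C|\theta_\ell|^3$. By the third estimate and (4.8), we may replace $\tau_\ell$ by $\theta_\ell$ in (4.7) and then drop the restriction on $k_g$. This gives the first estimate. The second follows in the same way from $\tilde L$, with $\Pi$ replaced by $0$. $\blacksquare$

*Proof of Theorem 2.2.* Consider
$$\Phi_\eta=\sum_{\ell\ge3}\frac{2p^\ell}{\ell}\,\mathbf E\,\theta_\ell(z_1)\overline{\theta_\ell(z_2)}.$$
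Since $\lambda$ is regular, each term has a limit independent of $\zeta_1,\zeta_2$. By Lemma 4.5 and dominated convergence, $\Phi_\eta+2\log(1-\Lambda)$ tends to a constant. Lemma 4.3 then gives
$$\Phi_\eta+2\log\eta\to-2\log(-i(\zeta_1-\bar\zeta_2))+\mathrm{const}$$
locally uniformly. These functions are holomorphic in $(\zeta_1,\bar\zeta_2)$, so we may differentiate in both variables:
$$\eta^2\sum_{\ell\ge3}\frac{p^\ell}{2\ell}\,\mathbf E\{2\theta_\ell'(z_1)\,\overline{2\theta_\ell'(z_2)}\}\to-\frac2{(\zeta_1-\bar\zeta_2)^2}.$$
Without complex conjugation, the series corresponding to $\Phi_\eta$ tends to a constant, and its mixed derivative tends to zero.

It remains to replace $2\theta_\ell'$ by $\Delta_\ell=2\theta_\ell'+\theta_\ell^2\Delta_\ell$. By (2.8), both $|\eta\theta_\ell^2\Delta_\ell|^2$ and $|\eta\Delta_\ell|^4$ are at most $C|\theta_\ell|^3$. Lemma 4.5, (2.7) and dominated convergence give (3.6) and
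$$\sum_\ell\frac{p^\ell}{2\ell}\mathbf E|\eta\theta_\ell^2\Delta_\ell|^2\to0.$$
The Cauchy–Schwarz inequality now yields (2.5), since $\mathcal D$ is arbitrary. Lemma 3.3 completes the proof. $\blacksquare$

## 5 Proofs of the auxiliary statements

### 5.1 Proof of Lemma 4.1

We use the standard computation for composition operators (cf. [16]). Let $B$ be a bounded operator with $Be_\xi=\alpha(\xi)e_{\varphi(\xi)}$, where $\alpha$ and $\varphi$ are holomorphic and $\varphi(\xi_0)=\xi_0\in\mathbb C_+$. Orthonormalize the functions $t^je_{\xi_0}(t)$, $j\ge0$, to obtain a Laguerre basis of $L^2(\mathbb R_+)$. Differentiation at $\xi_0$ shows that $B$ is triangular in this basis, with diagonal entries $\alpha(\xi_0)\varphi'(\xi_0)^j$.

Let $\mathcal A$ be a strict product. Since $D_u^*=D_{-\bar u}$, the operator $B=\mathcal A^*\mathcal A$ is of the above form, with $|\alpha|^2=|\varphi'|$. Its Möbius map $\varphi$ sends $\mathbb C_+$ into a compact subset. Hence it has a fixed point $\xi_0$, continuous in the parameters, with $|\varphi'(\xi_0)|<1$.

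Being positive and triangular, $B$ is diagonal, with entries $|\varphi'(\xi_0)|^{j+1/2}$. This gives the singular values, with $\rho=|\varphi'(\xi_0)|^{1/4}$. Finally, by (4.1), $\mathcal A$ itself is triangular with diagonal entries $\theta_\ell^{2j+1}$. $\blacksquare$

### 5.2 Proof of Lemma 4.2

#### 5.2.1 The support of $\nu$

Let $\mathcal S$ be the support of $\nu$ and $\mathcal S_+=\mathcal S\cap\mathbb C_+$. Fix $h_0>0$ in the support of the law of $h$. We have $\lambda\in\mathcal S$, because the root may have no children. By Section 2.2.1, $\xi'-h_0^2/\xi\in\mathcal S$ whenever $\xi,\xi'\in\mathcal S$ and $\xi\ne0$.

Thus $\lambda-kh_0^2/\lambda\in\mathcal S$ for all $k\ge 0$. For large $k$, translation by $h_0^2/(kh_0^2/\lambda-\lambda)$ therefore maps $\mathcal S$ into itself. These numbers tend to zero and have the sign of $\lambda$.

Take $\xi_0\in\mathcal S_+$. Being closed, $\mathcal S$ contains $\xi_0+\lambda t$ for all $t\ge0$. It then contains all the points $\xi_0+\lambda t-h_0^2/(\xi_0+\lambda t')$ with $t,t'\ge0$. Hence **$\mathcal S_+$ has non-empty interior**.

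#### 5.2.2 The spectrum on the real axis

By (4.3), the essential spectral radii of $L_0$ and $\tilde L_0$ are less than one. It suffices to study their eigenvalues $\mu$ with $|\mu|\ge1$.

At $z=\lambda$ we have $\mathrm{Im}\,u=\sum_jh_j^2\,\mathrm{Im}\,u_j/|u_j|^2$. Mecke's formula then gives, for $f\ge0$,
$$\int p\,\mathbf E\{|h/\xi|^2f(u-h^2/\xi)\}\,\varpi(d\xi)=\int f\,d\varpi.\tag{5.1}$$
Applying (5.1) to the matrix elements of $e_\xi\otimes\bar e_\xi$ shows that $L_0W_0=W_0$.

Let $Y\ne0$ be a continuous linear functional with $YL_0=\mu Y$, where $|\mu|\ge1$. The function $f(\xi)=Y(e_\xi\otimes\bar e_\xi)$ is real-analytic and satisfies $|f(\xi)|\le C/\mathrm{Im}\,\xi$. It is not identically zero, by polarization and because the $e_\xi$ span a dense subspace. Section 5.2.1 then gives $0<\int|f|\,d\varpi<\infty$. By (4.1),
$$\mu f(\xi)=p\,\mathbf E\{|h/\xi|^2f(u-h^2/\xi)\}.$$
Take moduli and integrate against $\varpi$. By (5.1), $|\mu|=1$ and the triangle inequality is almost everywhere an equality. By continuity,
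$$f(\xi'-h_0^2/\xi)\,\overline{\mu f(\xi)}\ge0,\qquad\xi\in\mathcal S_+,\ \xi'\in\mathcal S.\tag{5.2}$$

Let $\xi_1,\xi_2\in\mathcal S_+$ be points where $f\ne0$. Since $\mathcal S$ has interior points, we can choose $\xi'\in\mathcal S$ such that $f$ does not vanish at $\xi_3=\xi'-h_0^2/\xi_1-h_0^2/\xi_2\in\mathcal S_+$. By (5.2), the numbers $f(\xi_3)$, $\mu f(\xi_1)$ and $\mu f(\xi_2)$ have the same argument. So $f$ has constant argument on $\mathcal S_+$, and $\mu=1$.

It follows that $Y(W_0)=2\int f\,d\varpi\ne0$. This holds for every non-zero eigenfunctional, so the eigenspace is one-dimensional. It also shows that $W_0$ is not in the range of $L_0-1$, which excludes a Jordan block. Thus $L_0^k=\Pi_0+O(r^k)$, where $\Pi_0$ is a projection onto the span of $W_0$.

Suppose next that $Y\tilde L_0=\mu Y$ with $Y\ne0$ and $|\mu|\ge1$. Let $j$ be the least integer for which the holomorphic function $f(\xi)=Y(e_\xi\otimes\partial_\xi^je_\xi)$ is not identically zero. Then $|f(\xi)|\le C(\mathrm{Im}\,\xi)^{-j-1}$, and by the minimality of $j$,
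$$\mu f(\xi)=p\,\mathbf E\{(h/\xi)^{2j+2}f(u-h^2/\xi)\}.$$
We have $|h/\xi|^2\,\mathrm{Im}\,\xi\le\mathrm{Im}(u-h^2/\xi)$. Applying (5.1) to $(\mathrm{Im}\,\xi)^j|f(\xi)|$ therefore forces equality in the triangle inequality again.

Fix $\xi\in\mathcal S_+$ with $f(\xi)\ne0$. As before, $f(\xi'-h_0^2/\xi)$ has constant argument for $\xi'$ in the interior of $\mathcal S$. Being holomorphic, $f$ is constant, and its bound gives $f=0$. This is a contradiction, so $\tilde L_0^k=O(r^k)$.

#### 5.2.3 Passage to non-real energies

Each term of $L^{mk}-N^k=\sum_{j<k}N^jKL^{m(k-j-1)}$ contains the compact factor $K$, which converges in norm. The other factors converge strongly together with their adjoints. The sum therefore converges in norm, and
$$\limsup_{\eta\downarrow0}\|L^{mk}-\Pi_0\|\le2\cdot8^{-k}+Cr^{mk}.\tag{5.3}$$

Fix a large $k$. For small $\eta$, the operator $L^{mk}$ has a simple eigenvalue inside the circle $|\mu-1|=1/4$, and the rest of its spectrum lies inside $|\mu|=1/4$. Its resolvent is uniformly bounded on both circles.

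The Riesz projection $\Pi$ of this eigenvalue has rank one, commutes with $L$, and is holomorphic in $(z_1,\bar z_2)$. Hence $L\Pi=\Lambda\Pi$ and $\|L^j(1-\Pi)\|\le Cr^j$. Using (5.3) with arbitrarily large $k$ gives $\Pi\to\Pi_0$, and then $\Lambda=\mathrm{Tr}\,L\Pi\to1$. The argument for $\tilde L$ is the same, with $\Pi_0$ replaced by $0$. $\blacksquare$

### 5.3 Proof of Lemma 4.4

We may take $\lambda=0$. The Riesz and Herglotz representations give a constant $c_0\ge0$ and a measure $\mathfrak m$ on $\overline{\mathbb C}_+$ such that
$$\frac{U(z)}{\mathrm{Im}\,z}=c_0+\int k(z,\xi)\,\mathfrak m(d\xi),\qquad k(z,\xi)=\frac{\log\big(1+4\,\mathrm{Im}\,z\,\mathrm{Im}\,\xi\,|z-\xi|^{-2}\big)}{4\,\mathrm{Im}\,z\,\mathrm{Im}\,\xi}.$$
For real $\xi$ we put $k(z,\xi)=|z-\xi|^{-2}$. As $z\to0$ we have $k(z,\xi)\to|\xi|^{-2}$. Fatou's lemma gives $\int|\xi|^{-2}\mathfrak m(d\xi)<\infty$.

The kernel is at most $|z-\xi|^{-2}$, and its singularity inside $\mathbb C_+$ is logarithmic. Hence $\int_{\mathcal D}k(\zeta,\xi)\,d^2\zeta\le C|\xi|^{-2}$. By homogeneity, the same bound holds for $k(\eta\zeta,\xi)$. Dominated convergence proves the lemma, with $2\kappa=c_0+\int|\xi|^{-2}\mathfrak m(d\xi)>0$. $\blacksquare$

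## 6 Scaling limit and the range of universality

### 6.1 The density-density correlation

Let $\varrho_\epsilon(x)=(\pi n)^{-1}\mathrm{Im}\,X_n(x+i\epsilon)$. This is the quenched fluctuation of the smoothed eigenvalue density. For almost every $\lambda\in\Sigma_p$, for $\eta=\eta_n$ as in (2.6) and for $\delta>0$, Theorem 2.2 gives
$$(n\eta)^2\,\mathbf E\{\varrho_{\delta\eta}(\lambda+s\eta)\,\varrho_{\delta\eta}(\lambda)\}\to-\frac1{\pi^2}\mathrm{Re}\,\frac1{(s+2i\delta)^2}.$$
For $s\ne0$, the right-hand side tends to $-1/(\pi^2s^2)$ as $\delta\downarrow0$. This is the expression obtained in [3] by formal continuation of (1.2). It remains to prove Theorem 2.3.

### 6.2 Large connectivity: proof of Theorem 2.3(a)

Here the constants do not depend on $p\ge1$ or on the regular point $\lambda\in I$. As in [1], we use the a priori bound on the second moments of the Green function. Mecke's formula gives
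$$(\mathrm{Im}\,z)^{-2}\ge\mathbf E\sum_{|x|=k}|\mathcal G(o,x;z)|^2=p^k\,\mathbf E\big|h_0\cdots h_{k-1}/P_k\big|^2,\tag{6.1}$$
where $P_k$ is the tridiagonal determinant with diagonal $-u_0,\dots,-u_k$ and off-diagonal entries $h_j$. Hadamard's inequality gives $|P_k|^2\le\prod_j(|u_j|^2+2b^2)$. For even $k$, the expansion of $P_k$ over matchings also gives
$$|P_k|\le\prod_{j\text{ even}}|u_j|\prod_{j\text{ odd}}\Big(|u_j|+\frac{b^2}{|u_{j-1}|}+\frac{b^2}{|u_{j+1}|}\Big).$$

Insert each bound into (6.1). In the second case, keep only the event that $\delta<|u_j|<1/\delta$ for all even $j$. Let $k\to\infty$ and then $z\to\lambda$. For $u=u(\lambda)$ and every $\delta>0$ we obtain
$$\mathbf E\frac{v^2}{|u|^2+2b^2}\le1,\qquad v^4\delta^2\,\mathbf P\{\delta<|u|<1/\delta\}\;\mathbf E\frac1{(|u|+2b^2/\delta)^2}\le1.\tag{6.2}$$

For $t>0$, the root has no child with $|u_j|\le t$ with probability $\exp(-p\,\mathbf P\{|u|\le t\})$. On this event $u=u^{(t)}$, where
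$$u^{(t)}=\lambda-\sum_{|u_j|>t}h_j^2/u_j$$
is independent of the event. Moreover,
$$\mathbf Eu^{(t)}=\lambda-v^2\mathbf E\{u^{-1};|u|>t\},\qquad\mathbf{Var}\,u^{(t)}\le b^2v^2\,\mathbf E\{|u|^{-2};|u|>t\}.\tag{6.3}$$

Take first $t=b$. By the first bound in (6.2), both $p\,\mathbf P\{|u|\le b\}$ and $\mathbf E|u^{(b)}|^2$ are bounded. Hence $\mathbf P\{|u|\le C\}\ge c$. The same bound gives $\mathbf P\{|u|\le\delta\}\le(\delta^2+2b^2)/v^2$. So, for a small fixed $\delta$ and all large $p$,
$$\mathbf P\{\delta<|u|<1/\delta\}\ge c/2.$$
The second bound in (6.2) now yields $\mathbf E(|u|+b^2)^{-2}\le C$.

Take next $t=b^2$ and put $u_*=\mathbf Eu^{(t)}$. As $p\to\infty$, both $p\,\mathbf P\{|u|\le b^2\}\le Cpb^4$ and the variance in (6.3) tend to zero. Hence $u-u_*\to0$ in probability, and $|u_*|\ge\delta/2$ for large $p$. The variables $u^{-1}\mathbf 1_{|u|>b^2}$ are bounded in $L^2$, so (6.3) gives
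$$u_*+v^2/u_*=\lambda+o(1)$$
uniformly in $\lambda$. If $\lambda\notin\Sigma_p$, then $u_*$ is real and $|u_*+v^2/u_*|\ge2v$. This is impossible for $\lambda\in I$ and large $p$. $\blacksquare$

### 6.3 Small connectivity: proof of Theorem 2.3(b)

For $p<1$, the claim follows from (2.7), (2.8) and dominated convergence. Let $1\le p\le2$ and $z=\lambda+i\eta$, with $\lambda\in I$ and $\eta\le1$. We shall find $c>0$, independent of $p$, such that for almost every $\lambda\in I$
$$\sup_{0<\eta\le1}\mathbf E|\theta_\ell(z)|\le C_{\lambda,p}\,e^{-c\ell}.\tag{6.4}$$
The same dominated convergence then proves the claim with $p_1=\min(2,e^{c/2})$.

**A gap for the transfer operator.** That the presence or absence of a leaf creates a spectral gap is an idea of Becker and Oltman [4], in the line of [23]. We give a direct argument for our operator.

Take $z_1=z_2=z$ in the definition of $V$. By (2.2) and the exponential formula for Poisson processes,
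$$|V(s,t)|\le\exp\big(-p\,\mathbf E\,\mathrm{Re}\,[1-e_{-h^2/u}(s)\,\bar e_{-h^2/u}(t)]\big).$$
Keep only the event $u=z$, of probability $e^{-p}$, and use $1-y\cos x\ge\frac12(1-\cos x)$ for $0\le y\le1$. With $\alpha=h^2\,\mathrm{Re}(1/z)$, we get
$$1-|V(s,t)|^2\ge c\,\mathbf E|e^{i\alpha(s-t)}-1|^2.$$
Consequently, if $\|f\|=1$ and $\|Vf\|\ge1-\varepsilon$, there is a real $\alpha$ with $|\alpha|\ge c$ and $\|(D_\alpha\otimes\bar D_\alpha)f-f\|\le C\sqrt\varepsilon$.

Let $\mathsf m_f$ be the probability measure on $\mathbb R$ with density $\frac1{2\pi}\int|\int f(s,t)e^{ixs}ds|^2dt$. For unit vectors, $|\mathsf m_f(B)-\mathsf m_g(B)|\le2\|f-g\|$. The operator $D_\alpha\otimes\bar D_\alpha$ translates $\mathsf m_f$ by $-\alpha$. The operator $J_h\otimes J_h$ transports it by $x\mapsto-h^2/x$.

Comparing $k$ successive translates, we find for the above $f$ that
$$\mathsf m_f([-a_*,a_*])\le C/k+Ck\sqrt\varepsilon\le\tfrac14,$$
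provided $k$ is large and then $\varepsilon$ is small.

Suppose that $\|V(J_h\otimes J_h)Vg\|>1-\varepsilon$ for a unit vector $g$. Then both $f=Vg/\|Vg\|$ and $(J_h\otimes J_h)f$ satisfy the hypothesis just used. Since $h\le a_*$, each of the sets $\{|x|\le h\}$ and $\{|x|\ge h\}$ has $\mathsf m_f$-measure at most $1/4$, which is absurd. Hence $\|(L/p)^2\|\le1-\varepsilon$.

By (4.1) and (3.2), the matrix element of $A_1\cdots A_\ell$ in the vector $e^{-t}$ has modulus $|(1,i)M(i,1)^T|^{-1}\ge(2\|M\|)^{-1}$. So $\mathbf E\|M\|^{-2}\le Ce^{-8c\ell}$ for some $c>0$, and
$$\mathbf P\{\|M\|\le e^{3c\ell}\}\le Ce^{-2c\ell}.\tag{6.5}$$

**From the norm of $M$ to its eigenvalues.** The second eigenvector of $M$ is $(\xi^-,1)^T$ with $\xi^-=h_\ell^2/\xi'_\ell$. Here $\xi_j'=u_j-h_{j-1}^2/\xi_{j-1}'$ is the periodic solution in $\mathbb C_+$ for the reversed cycle. The functions
$$g_1=(\xi^--\xi_1)^{-1},\qquad g_2=(1/\xi_1-1/\xi^-)^{-1}$$
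map $\mathbb C_+$ into itself and are bounded by $C/\mathrm{Im}\,z$. They are therefore Stieltjes transforms of measures of mass at most $C$.

The spectral projections of $M$ have off-diagonal entries $\pm g_1,\pm g_2$, trace one and determinant zero. Hence
$$\|M\|\le C|\theta_\ell|^{-1}(1+g_\ell^*),\qquad g_\ell^*(\lambda)=\sup_{\eta>0}\,(|g_1|+|g_2|)(\lambda+i\eta).\tag{6.6}$$

By the weak-type maximal inequalities for Poisson and conjugate Poisson integrals [24], the set $\{g_\ell^*>t\}$ has Lebesgue measure at most $C/t$. Thus $\sum_\ell e^{c\ell}\,\mathbf P\{g_\ell^*(\lambda)>e^{2c\ell}\}$ is integrable in $\lambda$, and so finite almost everywhere. Together with (6.5) and (6.6), this proves (6.4). Theorem 2.3 is proved. $\blacksquare$

Two limitations remain. We have not shown that the singularity disappears at almost every $\lambda\notin\Sigma_p$ for arbitrary $p$; Theorem 2.3(b) gives its absence only for $p\le p_1$. Also, the restriction (2.6) on the scale comes from the counting in Section 3, and we do not expect it to be optimal. The analysis of $Q_p$ in Sections 4 and 5 needs no lower bound on $\eta$.
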